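# On the uniqueness of the exact optimal bandwidth for kernel estimation of density functionals

Claude

*Autonomous unpublished manuscript*

**Abstract:** The kernel estimator of $\psi_r=\int f^{(r)}f$, for even $r$, is known to have a bandwidth that minimizes its exact mean squared error. We study whether this bandwidth is unique, for Gaussian-based kernels of order $\nu$ and densities with finite $\psi_r$. For the Gaussian kernel and $r\ge2$ it is unique for every such density and every sample size $n\ge2$. For general $r$ and $\nu$ it is unique beyond a sample size that does not depend on the density. The least such sample size is $2^{\nu^2/(2r+2)+O(\nu\log\nu)}$ as $\nu\to\infty$ with $r$ fixed. The lower bound comes from normal mixtures with two optimal bandwidths whose ratio is at least $\nu$.

**Keywords:** Density functional, exact optimal bandwidth, Gaussian-based kernel, normal mixture, uniqueness.

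**AMS Subject Classification:** 62G05, 62G20.

## 1. Introduction

Let $X_1,\dots,X_n$, with $n\ge2$, be independent observations from a density $f$ on the real line, and let $r\ge0$ be even. The functional $\psi_r=\int f^{(r)}f$ is needed in rank-based inference and in plug-in bandwidth selection. Its usual kernel estimator is
$$\hat\psi_r(g)=\frac1{n^2g^{r+1}}\sum_{i,j=1}^nL^{(r)}\Big(\frac{X_i-X_j}{g}\Big),$$
with kernel $L$ and bandwidth $g>0$. An exact optimal bandwidth $g_{\rm MSE}$ is a global minimizer of $\mathrm{MSE}(g)=\mathbb E\{\hat\psi_r(g)-\psi_r\}^2$.

Most of the theory of this problem is asymptotic. Hall and Marron (1987) studied the choice of $g$ with the terms $i=j$ removed. Jones and Sheather (1991) showed that these terms can cancel the leading smoothing bias, which gives the asymptotically optimal bandwidth $g_0$. Information bounds and adaptation are treated by Bickel and Ritov (1988) and Giné and Nickl (2008).

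The closest work to ours is Chacón and Tenreiro (2009). They proved that $g_{\rm MSE}$ exists and introduced a bandwidth $g_{\rm BA}$ at which the exact bias vanishes. They also showed that $g_{\rm MSE}$, $g_{\rm BA}$ and $g_0$ are asymptotically equivalent for a fixed smooth density. They left the uniqueness of $g_{\rm MSE}$ open, and expected it to fail by analogy with density estimation. There the exact risk can have several local minima even for the Gaussian kernel (Marron and Wand, 1992). We know of no earlier uniqueness theorem or counterexample for $\hat\psi_r$.

We take up this question for the Gaussian-based kernels of their case study. The answer depends on the order $\nu$ of the kernel. For the Gaussian kernel itself and $r\ge2$, the expected counterexample does not exist at any sample size. For kernels of high order it does exist, and such examples persist up to a sample size of about $2^{\nu^2/(2r+2)}$ and no further. In our examples the two optimal bandwidths are far apart. They therefore also give a lower bound on the sample size from which $g_0$ or $g_{\rm BA}$ can approximate $g_{\rm MSE}$ for all normal mixtures.

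Section 2 deals with the Gaussian kernel and Section 3 with kernels of arbitrary order. Section 4 contains the examples and the resulting threshold, together with a counterexample to an inequality conjectured by Chacón and Tenreiro. The theorems are proved in Section 5.

## 2. Uniqueness for the Gaussian kernel

Write $\phi$ for the standard normal density, $\phi_\sigma(x)=\phi(x/\sigma)/\sigma$, and $\varphi$ for the characteristic function of $f$. We use two assumptions.

- (L) $L=\sum_{j=0}^{\nu/2-1}(-1)^j(2^jj!)^{-1}\phi^{(2j)}$ is the Gaussian-based kernel of even order $\nu\ge2$ (Wand and Schucany, 1990).
- (D) $\int t^r|\varphi(t)|^2dt<\infty$.

Under (D) we define $\psi_r=(-1)^{r/2}(2\pi)^{-1}\int t^r|\varphi|^2$. This agrees with $\int f^{(r)}f$ when $f$ has square integrable derivatives up to order $r$. Thus (D) only asks that the quantity being estimated be finite.

**Theorem 1.** *Let $L=\phi$, let $r\ge2$ be even and let $n\ge2$. Under (D), the function $\mathrm{MSE}(g)$ has exactly one stationary point on $(0,\infty)$, which is its unique global minimizer.*

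The theorem covers $\psi_2$, $\psi_4$ and $\psi_6$, the functionals used in plug-in rules. However many modes or scales $f$ has, the error first decreases and then increases. In particular, $g_{\rm MSE}$ can be computed by bisection on the sign of $\mathrm{MSE}'$.

## 3. Kernels of arbitrary order

For general $r$ and $\nu$ the same conclusion holds from some sample size on, and this sample size does not involve $f$.

**Theorem 2.** *For each even $r\ge0$ there is a constant $A=A(r)>0$ with the following property. Under (L) and (D), if*
$$n\ge \nu^{A\nu}\,2^{\nu^2/(2r+2)},$$
*then $\mathrm{MSE}(g)$ has exactly one stationary point, which is its unique global minimizer.*

For $r=0$ and $L=\phi$ this gives uniqueness once $n$ exceeds an absolute constant. We have not been able to decide whether Theorem 1 extends to $r=0$ for the remaining sample sizes.

## 4. Case study: normal mixture densities

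The rapid growth in $\nu$ of the bound in Theorem 2 cannot be avoided, even among finite mixtures of normal densities.

**Theorem 3.** *For each even $r\ge0$ there is a constant $A=A(r)>0$ with the following property. Under (L), if*
$$\nu^{A\nu}\le n\le\nu^{-A\nu}\,2^{\nu^2/(2r+2)},$$
*then there is a finite normal mixture $f$ for which $\mathrm{MSE}(g)$ has two global minimizers $g_1,g_2$ with $g_2\ge\nu g_1$.*

This range of $n$ is non-empty for all large $\nu$. We do not determine the smallest order at which uniqueness can fail.

Let $n_0(r,\nu)$ be the least integer $n_0\ge2$ such that, under (L), $g_{\rm MSE}$ is unique for all $n\ge n_0$ and all densities satisfying (D). The three theorems give the following.

**Corollary 1.** *The number $n_0(r,\nu)$ is always finite, and $n_0(r,2)=2$ for even $r\ge2$. For fixed even $r\ge0$,*
$$\log_2n_0(r,\nu)=\frac{\nu^2}{2r+2}+O(\nu\log\nu)\qquad\text{as }\nu\to\infty .$$

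In Theorem 3, any given bandwidth differs from $g_1$ or from $g_2$ by a factor of at least $\sqrt\nu$. This applies in particular to $g_0$ and $g_{\rm BA}$. There is no conflict with their asymptotic equivalence to $g_{\rm MSE}$, because the mixture depends on $n$.

The exponent has a simple heuristic explanation. Take the bandwidth as the unit of length, and suppose that the frequencies of $f$ extend up to $q$. The two parts of the bias balance when $q$ is roughly $n^{-1/\nu}$. The variance involves the product $ff^{(r)}$, whose frequencies extend up to $2q$. A component of $f$ with weight $2^{-\nu/2}$ and frequency near $2q$ leaves the order of the bias unchanged. It changes the variance, however, by about $2^{\nu/2}q^{r+1}$ times the squared diagonal term. This factor is large until $n$ reaches about $2^{\nu^2/(2r+2)}$.

For $r=0$ the same interaction appears in Chacón and Tenreiro (2009, Section 4). Their comparison of $g_0$ with $g_{\rm BA}$ assumes that
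$$\int f^{(\nu)}f^2\Big/\int f^{(\nu)}f>\int f^2, \tag{1}$$
and they suggest that (1) holds for all sufficiently regular densities. It fails for every even $\nu\ge2$.

**Example 1.** Let $f=(1-\alpha)\phi+\alpha\phi_\sigma(\cdot-\theta)$ with $\alpha=\sigma^{5/4}<1$. As $\theta\to\infty$ the cross terms vanish, and the left side of (1) tends to
$$\frac{\int\phi^{(\nu)}\phi^2}{\int\phi^{(\nu)}\phi}\cdot\frac{(1-\alpha)^3+\sigma^{7/4-\nu}}{(1-\alpha)^2+\sigma^{3/2-\nu}}.$$
This tends to zero with $\sigma$, whereas $\int f^2\ge(1-\alpha)^2\int\phi^2$. So (1) is false for small $\sigma$ and large $\theta$.

## 5. Proofs

We first express the derivatives of the MSE in the Fourier domain. Put $N=r+1$. The Fourier transform of $L$ is
$$\ell(t)=e^{-t^2/2}\sum_{j<\nu/2}\frac{(t^2/2)^j}{j!}=\mathbb P(\chi^2_\nu>t^2).$$
Let $\gamma=\int t^r\ell(t)\,dt\ge1$ and $c=\{\gamma\,2^{\nu/2}(\nu/2)!\}^{-1}$, and define
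$$k_0=\frac{t^r\ell}{\gamma},\qquad k_1=-\frac{t^{r+1}\ell'}{\gamma}=\nu c\,t^{r+\nu}e^{-t^2/2},\qquad k_2=t^2k_1,\qquad w=\frac{t^r(1-\ell)}{\gamma}.$$
The integrals of $k_0,k_1,k_2$ are $1$, $N$ and $N(N+\nu)$. The first two terms of the series for $1-\ell$ give
$$k_1\le\nu w,\qquad k_2\le\nu(\nu+2)w. \tag{2}$$

With $Y(t)=n^{-1}|\sum_je^{itX_j}|^2$, set
$$T(g)=\frac1\gamma\int t^r\ell(gt)Y(t)\,dt,\qquad \Psi=\frac n\gamma\int t^r|\varphi|^2,\qquad M(g)=\mathbb E\{T(g)-\Psi\}^2 .$$
Fourier inversion shows that $M=(2\pi n/\gamma)^2\,\mathrm{MSE}$, so we may work with $M$. We have $0\le Y\le n$ and $\mathbb EY=1+(n-1)|\varphi|^2$. Hence $M$ is smooth and
$$0<T(g)\le ng^{-N},\qquad T'(g)<0,\qquad \mathbb ET(g)\ge g^{-N}. \tag{3}$$
It follows that $M(g)\to\infty$ as $g\to0$, and that $M'(g)>0$ when $g^N>n/\Psi$. In particular $M$ attains its minimum.

For $j,l\in\{0,1,2\}$ let $T_j=\int k_jY$ and $C_{jl}=\operatorname{Cov}(T_j,T_l)$, and put
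$$m_j=(n-1)\int k_j|\varphi|^2,\qquad\eta=(n-1)\int w|\varphi|^2,\qquad\beta=\Psi-\mathbb ET_0 .$$
Since $\mathbb ET_0=1+m_0$ and $m_0+\eta=(1-1/n)\Psi$,
$$1+\beta=\eta+\Psi/n. \tag{4}$$
We have $T(1)=T_0$, $T'(1)=-T_1$ and $T''(1)=T_2-(\nu-1)T_1$. Thus $M'(1)=0$ is equivalent to
$$\beta(N+m_1)=C_{01}, \tag{5}$$
and in that case $M''(1)/2$ equals
$$G=(N+m_1)^2+C_{11}+C_{02}-\beta\{N(N+\nu)+m_2\}. \tag{6}$$

**Lemma 1.** *Fix $r,\nu,n$. If $G>0$ for every density satisfying (D) and (5), then $M$ has exactly one stationary point for every density satisfying (D).*

*Proof.* Replacing each $X_i$ by $X_i/g$ moves a stationary point $g$ to $1$ and preserves (D). So $M''>0$ at every stationary point. Between two such points there would be a local maximum, which is impossible. The global minimizer provides one stationary point. □

We also need the covariances. Let $X=X_1$ and $Z=X_1-X_2$, and define the real functions
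$$K_j(z)=\int k_j(t)e^{itz}dt,\qquad F_j(z)=\int k_j(t)\overline{\varphi(t)}e^{itz}dt .$$
Write $\kappa=1-2/n$. Below, $F_j$ is evaluated at $X$ and $K_j$ at $Z$. The covariance formula for U-statistics (Hoeffding, 1948) gives
$$C_{jl}=\kappa P_{jl}+(1-1/n)Q_{jl},\qquad P_{jl}=4(n-1)\operatorname{Cov}(F_j,F_l),\quad Q_{jl}=2\operatorname{Cov}(K_j,K_l). \tag{7}$$
Here $\mathbb EF_j=\mathbb EK_j=m_j/(n-1)$, and
$$\mathbb EK_jK_l=\int(k_j*k_l)|\varphi|^2,\qquad \mathbb EF_jF_l=\iint k_j(s)k_l(t)\overline{\varphi(s)\varphi(t)}\varphi(s+t)\,ds\,dt. \tag{8}$$

Let $p_d$ be the probability density proportional to $|t|^{d-1}e^{-t^2/2}$, under which $t^2$ has the $\chi^2_d$ law.

**Lemma 2.** *Let $d\ge3$ and $\lambda\in\{d+2,d+4\}$. For real $\xi\in L_2(p_d)$ put $a_j=\int t^{2j}\xi p_d$. Then*
$$a_1^2+a_0a_2-\lambda a_0a_1\ge-3d\int\xi^2p_d .$$

*Proof.* Let $y_0,y_1,y_2$ be the coefficients of $\xi$ along the orthonormal polynomials in $t^2$ of degrees $0,1,2$. The moments of $\chi_d^2$ give
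$$a_0=y_0,\qquad a_1=dy_0+\sqrt{2d}\,y_1,\qquad a_2=d(d+2)y_0+2(d+2)\sqrt{2d}\,y_1+\sqrt{8d(d+2)}\,y_2 .$$
The quadratic form therefore equals
$$d(2d+2-\lambda)y_0^2+\sqrt{2d}(4d+4-\lambda)y_0y_1+2dy_1^2+\sqrt{8d(d+2)}\,y_0y_2 .$$
Add $3d(y_0^2+y_1^2+y_2^2)$ and minimize over $y_1$ and $y_2$. The result is $(3d^2+34d-52)y_0^2/30$ if $\lambda=d+2$, and $(3d^2+10d-40)y_0^2/30$ if $\lambda=d+4$. Both are non-negative, and Bessel's inequality finishes the proof. □

**Proof of Theorem 1.** Now $\nu=2$. With $x=t^2$ we have $k_j=x^jp_N$ and $w=(e^{x/2}-1)p_N$. Assume (5). Write $\mathcal H(C)=C_{11}+C_{02}-(N+2)C_{01}$, and likewise for $P$ and $Q$. By (5) and (6),
$$G=(N+m_1)^2+\mathcal H(C)+\beta\{(N+2)m_1-m_2\}. \tag{9}$$
By Lemma 1 it suffices to show that $G>0$.

*a) The case $r\ge4$, that is, $N\ge5$.* Put $\zeta(t)=\operatorname{Re}\{\overline{\varphi(t)}e^{itX}\}-|\varphi(t)|^2$. Then $F_j-\mathbb EF_j=\int k_j\zeta$ and $\mathbb E\zeta^2\le|\varphi|^2$. By the Cauchy–Schwarz inequality,
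$$P_{01}\le\frac{n-1}N\operatorname{Var}(NF_0+F_1)\le\frac{m_1}N\int\frac{(Nk_0+k_1)^2}{k_1}=\Big(3+\frac N{N-2}\Big)m_1\le\frac{14}3m_1 .$$
Also $Q_{01}\le2N$, because $|K_0|\le1$ and $|K_1|\le N$. So (5) gives $\beta\le14/3$. By (4), both $\eta$ and $\Psi/n$ are at most $17/3$.

Apply Lemma 2 with $d=N-2$ and $\xi=t^2\zeta/(N-2)$, and take expectations. Since $p_N=t^2p_{N-2}/(N-2)$, this gives
$$\mathcal H(P)\ge-12m_1 .$$
Apply it again with $d=N$ and $\xi=\cos(tZ)-|\varphi(t)|^2$. Since $2\mathbb E\xi^2\le1+|\varphi(2t)|^2$,
$$\mathcal H(Q)\ge-3N\Big(1+\int k_0(t)|\varphi(2t)|^2dt\Big)\ge-3N(1+2^{-N}\Psi/n)\ge-3.55N .$$

We claim that the last term of (9) is at least $-(N+1)$. If $\beta<0$, then $m_1\le2\eta\le2(1+\beta)$, so the term is at least $2(N+2)\beta(1+\beta)\ge-(N+2)/2$.

For $\beta\ge0$ we use $x(x-7)\le\frac29(e^{x/2}-1)$, which is trivial for $0\le x\le7$. For $x\ge7$ it holds because $1-e^{-x/2}>0.96$, while the maximum of $x(x-7)e^{-x/2}$, attained at $(11+\sqrt{65})/2$, is below $0.21$. Hence
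$$\beta\{m_2-(N+2)m_1\}\le\tfrac29\beta\eta\le\tfrac29\cdot\tfrac{14}3\cdot\tfrac{17}3<6\le N+1,$$
which proves the claim.

Finally $(N+m_1)^2-12m_1\ge N^2-1$. Therefore $G\ge N^2-4.55N-2>0$.

*b) The case $r=2$.* Here $N=3$ and $k_0=t^2\phi$. Let $d\mu=(n-1)k_1|\varphi|^2dt$ and $\vartheta(x)=(e^{x/2}-1)/x$. Then
$$m_1=\int d\mu,\qquad m_2=\int x\,d\mu,\qquad\eta=\int\vartheta(x)\,d\mu .$$

We start with $P$. For a real polynomial $\pi_0$ let $F(z)=\int\pi_0(x)k_0\overline\varphi e^{itz}dt$. Since $\int|e^{itz}-e^{itz'}|^2\phi_2(t)\,dt\le2$ and $k_0^2/\phi_2=2k_1e^{-3x/8}$, the Cauchy–Schwarz inequality gives
$$|F(z)-F(z')|^2\le4\int\pi_0(x)^2e^{-3x/8}k_1|\varphi|^2dt .$$
A variance is at most a quarter of the squared range (Popoviciu's inequality), so
$$(n-1)\operatorname{Var}F(X)\le\int\pi_0(x)^2e^{-3x/8}d\mu .$$
We use this twice:
$$P_{01}\le\tfrac38(n-1)\operatorname{Var}(\tfrac83F_0+F_1)\le\tfrac38m_1\sup_{x\ge0}(\tfrac83+x)^2e^{-3x/8}=\frac{32}{3e}m_1\le4m_1, \tag{10}$$
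$$\mathcal H(P)\ge P_{02}-5P_{01}\ge-\tfrac16(n-1)\operatorname{Var}(6F_0+5F_1-F_2)\ge-\int h(x)\,d\mu, \tag{11}$$
where $h(x)=\frac16(6-x)^2(1+x)^2e^{-3x/8}$.

To treat $Q$, let $J=k_1*k_1+k_0*k_2-5k_0*k_1$ and $z=u^2/4$. Writing the two arguments in each convolution as $u/2\pm y$ and symmetrizing, we find
$$\begin{aligned}J(u)&=\frac{e^{-z}}{2\pi}\int(z-y^2)^2(z+y^2)(2z+2y^2-5)e^{-y^2}dy\\&=\frac{e^{-z}}{2\sqrt\pi}\Big\{2\big(z^2-\tfrac54z-1\big)^2+\tfrac18(3z^2-10z+14)\Big\}>0 .\end{aligned}$$
Put $\tau=2m_0/\{n(n-1)\}$, so that $0\le\tau\le2/n$. By (8) and the positivity of $J$,
$$(1-1/n)\mathcal H(Q)\ge-(2/n)m_1^2+\tau(5m_1-m_2). \tag{12}$$

Let $b=\beta+\tau$. From (5), (7), (10) and $|K_0K_1|\le3$,
$$b(3+m_1)=\kappa P_{01}+2(1-1/n)\mathbb EK_0K_1+3\tau\le4m_1+6 .$$
Together with (4), this gives $0<\eta<1+b\le5$. Now combine (9), (11) and (12), and use $m_1^2\ge2m_1-1$ and $0\le\kappa\le1$:
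$$\begin{aligned}G&\ge9+6m_1+\kappa\Big(m_1^2-\int h\,d\mu\Big)+b(5m_1-m_2)\\&\ge8+\int\{8+b(5-x)-\max(h,2)\}\,d\mu\\&>\int\{\Lambda-\max(h,2)\}\,d\mu .\end{aligned}$$
The last step uses $8>8\eta/(1+b)$, and
$$\Lambda(x)=\frac{8\vartheta(x)}{1+b}+(1+b)(5-x)+3+x .$$

It remains to check that $\Lambda\ge\max(h,2)$. The power series of $\vartheta$ shows that $\vartheta$ is convex and that $8\vartheta\ge4+x$.

- On $[0,5]$ we have $\Lambda\ge2\sqrt{(4+x)(5-x)}+3+x$. This bound is concave, so it suffices to evaluate it at endpoints.
- On $[5,\infty)$, $\Lambda$ decreases in $b$, so $\Lambda\ge1.6\,\vartheta(x)+28-4x$. This bound is convex. At $x=8$ it exceeds $6.7$ and its slope lies in $(0,0.2)$.
- The function $h$ is monotone between its turning points. These are its zero at $6$ and its two maxima, at $(47\pm\sqrt{1465})/6\approx1.45$ and $14.21$.

Evaluating at the endpoints and at these maxima gives the following bounds.

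| $x$ | $[0,1]$ | $[1,4]$ | $[4,9]$ | $[9,10]$ | $[10,11]$ | $[11,\infty)$ |
|---|---|---|---|---|---|---|
| $\Lambda\ge$ | 11.9 | 12.6 | 6 | 7.8 | 11.5 | 19 |
| $h\le$ | 11.5 | 12.1 | 5.2 | 7.6 | 9.8 | 12.7 |

Hence $G>0$. □

From now on $\nu$ is arbitrary. We write $U\lesssim V$ if $U\le\nu^aV$ for some $a$ depending only on $r$. As $\nu\ge2$, this notation absorbs constants depending on $r$.

Each fixed moment of $\chi^2_\nu$ grows polynomially in $\nu$. With Markov's inequality this gives
$$\gamma\lesssim1,\qquad\nu^{-\nu/2}\lesssim c\le1,\qquad k_0(t)\lesssim\frac1{1+t^2},\qquad\int(1+t^2)k_j\lesssim1 . \tag{13}$$
The function $w$ increases with $|t|$, and $w(t)=\nu c\,t^{r+\nu}\int_0^1z^{\nu-1}e^{-z^2t^2/2}dz$. Consequently
$$c\,t^{r+\nu}e^{-t^2/2}\le w(t)\le c\,t^{r+\nu},\qquad w(\lambda t)\le\lambda^{r+\nu}w(t)\quad(\lambda\ge1). \tag{14}$$

The next lemma is an elementary form of the product estimates for Sobolev norms (compare Kato and Ponce, 1988). What matters here is its dependence on $\nu$, and that the factor $2^{\nu/2}$ multiplies only $k_0$.

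**Lemma 3.** *Let $\omega(t)=2^{\nu/2}k_0(t)+(1+t^2)^{-1}$ and $\Theta=\int\omega|\varphi|$. Under (L) and (D),*
$$|C_{01}|\lesssim\Theta(1+\sqrt{\eta m_1}),\qquad|C_{02}|\lesssim\Theta(1+\eta).$$

*Proof.* We first show that, with $u=s+t$,
$$k_0(s)\sqrt{w(t)}\lesssim\omega(s)\sqrt{w(u)}+\omega(u)\sqrt{w(s)} . \tag{15}$$
There are three cases, each using (14).

- If $|s|\le|u|$, then $w(t)\le2^{r+\nu}w(u)$.
- If $|u|<|s|\le\nu|u|$, then $w(t)\le2^{r+\nu}w(s)$. Also $k_0(s)\le\nu^rk_0(u)$, since $\ell$ decreases in $|t|$.
- If $|s|>\nu|u|$, then $w(t)\le(1+1/\nu)^{r+\nu}w(s)\lesssim w(s)$. Also $k_0(s)\lesssim(1+u^2)^{-1}$ by (13).

This proves (15). Insert it in (8). Apply the Cauchy–Schwarz inequality in $t$, with $s$ fixed in the first term and $u$ fixed in the second. For $j=1,2$ we obtain
$$(n-1)|\mathbb EF_0F_j|\lesssim\Theta\sqrt\eta\,\Big\{(n-1)\int\frac{k_j^2}w|\varphi|^2\Big\}^{1/2}.$$
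By (2), this is $\lesssim\Theta\sqrt{\eta m_1}$ for $j=1$ and $\lesssim\Theta\eta$ for $j=2$. The same bounds hold for $(n-1)\mathbb EF_0\,\mathbb EF_j\le\Theta m_j$, and hence for $|P_{0j}|$.

Since $1+u^2\le2(1+t^2)\{1+(u-t)^2\}$, (13) gives $(k_0*k_j)(u)\lesssim(1+u^2)^{-1}$. So $\mathbb EK_0K_j$ and $\mathbb EK_0\,\mathbb EK_j$ are non-negative and $\lesssim\Theta$. Thus $|Q_{0j}|\lesssim\Theta$, and the lemma follows from (7). □

**Proof of Theorem 2.** Assume (5). By Lemma 3 and (4),
$$|\beta|\lesssim\Theta(1+\sqrt\eta),\qquad\eta\le1+\beta. \tag{16}$$
As $\Theta\le2^{\nu/2}+\pi$, these inequalities imply $\eta\lesssim2^\nu$.

We improve the bound on $\Theta$ by splitting the frequencies, as in Nash (1958). Let $\delta=\nu^{-B}2^{-\nu/(2N)}$, where $B\ge1$ is chosen below. By (13) and (14),
$$\int_{|t|>\delta}|\varphi|^2\le\frac\eta{(n-1)w(\delta)}\lesssim\frac{2^\nu\nu^{\nu/2}}{n\,\delta^{r+\nu}} .$$
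We have
$$\delta^{-(r+\nu+2N)}\le\nu^{B(\nu+3N)}2^{3\nu/2}\,2^{\nu^2/(2N)}.$$
So, if $A$ is large enough in terms of $B$ and $r$, the assumption on $n$ gives $\int_{|t|>\delta}|\varphi|^2\le\delta^{2N}$. Using $|\varphi|\le1$ on $[-\delta,\delta]$ and the Cauchy–Schwarz inequality outside,
$$\Theta\le2^{\nu/2+1}\delta^N+2\delta+\|\omega\|_2\,\delta^N\lesssim2^{\nu/2}\delta^N+\delta\lesssim\nu^{-B}.$$
The implied exponents do not depend on $B$.

For large $B$, (16) now forces $\eta\le2$. Then $m_2\lesssim1$ by (2), and both $|\beta|$ and $|C_{02}|$ are $\lesssim\nu^{-B}$. Since $C_{11}\ge0$, (6) gives $G\ge1-\nu^{a-B}$ for some $a=a(r)$. Choose $B$ large, in particular $B>a$, then choose $A$, and apply Lemma 1. □

**Proof of Theorem 3.** Throughout, $A$ is taken large in terms of $r$, and the exponents implied by $\lesssim$ do not depend on it.

*a) A density for which the variance drops sharply.* Define $q$ by
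$$(n-1)\,c\,q^{N+\nu}=1 .$$
The lower bound on $n$ and (13) give $q\le1/2$ and $\kappa\ge1/2$. The upper bound on $n$ and $c\le1$ give
$$2^{\nu/2}q^N\ge2^{\nu/2}n^{-N/\nu}\ge\nu^A. \tag{17}$$
Let $\varepsilon=2^{-\nu/2}$, and let $f_*$ be the mixture of two Fejér–de la Vallée-Poussin densities with characteristic function
$$\varphi(t)=(1-\varepsilon)(1-|t|/q)_++\varepsilon\{1-|t|/(2q)\}_+ .$$
This function is non-negative, is at most $\varepsilon$ for $|t|\ge q$, and vanishes for $|t|\ge2q$. By (14), $\eta\le2+2\varepsilon^22^{r+\nu}\lesssim1$.

Put $w_g(t)=g^{-r}w(gt)$. For $g\le1$ we have $w_g\le w$ and $w_g\le cg^\nu t^{r+\nu}$. Define
$$F_*=\gamma^{-1}\int t^r\varphi(t)e^{itX}dt,\qquad W_g=\int w_g(t)\varphi(t)e^{itX}dt,$$
and note that $|F_*|\le2$. Let $e_*=(1-1/n)\Psi$ and $v_*=4\kappa(n-1)\operatorname{Var}F_*$, both computed under $f_*$. As in (7),
$$\mathbb ET(g)=e_*+g^{-N}-(n-1)\int w_g\varphi^2,$$
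$$0\le\operatorname{Var}T(g)-4\kappa(n-1)\operatorname{Var}(F_*-W_g)\le2g^{-2N}.$$

For $g\le1/2$,
$$(n-1)|W_g|\le(n-1)\,4q\,c\,2^{-\nu}(2q)^{r+\nu}=2^{r+2}.$$
Hence $|4\kappa(n-1)\operatorname{Var}(F_*-W_g)-v_*|\lesssim1$ for these $g$.

For $g=1$ we have $(n-1)W_1^2\le\eta\int_{-1}^1w\lesssim1$ and $(n-1)|\mathbb EF_*\,\mathbb EW_1|\le2\eta\lesssim1$. The remaining term is
$$\mathbb EF_*W_1=\gamma^{-1}\iint s^rw(t)\varphi(s)\varphi(t)\varphi(s+t)\,ds\,dt,$$
whose integrand is non-negative. Restrict it to the set where $-s/q$ and $(s+t)/q$ both lie in $[1-1/\nu,\,1-1/(2\nu)]$. This set has area $q^2/(4\nu^2)$, and on it $t/(2q)$ lies in the same interval. There $\varphi(s)$, $\varphi(s+t)$ and $\varphi(t)/\varepsilon$ are at least $1/(2\nu)$, while $s^r\gtrsim q^r$ and $w(t)\gtrsim c\,2^\nu q^{r+\nu}$. By (17),
$$(n-1)\mathbb EF_*W_1\gtrsim\varepsilon\,2^\nu q^N\ge\nu^A .$$

We conclude that, for some $R=\nu^a$ with $a=a(r)>0$, the density $f_*$ satisfies
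$$|\mathbb ET(g)-e_*-g^{-N}|<R\qquad(g\le1), \tag{18}$$
$$v_*-R<\operatorname{Var}T(g)<v_*+Rg^{-2N}\qquad(g\le1/2), \tag{19}$$
$$\operatorname{Var}T(1)<v_*+R-\nu^A/R. \tag{20}$$

*b) An interval containing no optimal bandwidth.* Put
$$H=8R(2\nu)^N,\qquad g_-=H^{-1/N},\qquad\rho_0=3RH^2 .$$
Since $\rho_0\lesssim1$, we may assume that $\nu^A/R>4\rho_0^2+2R$.

By (3), the mean and variance of $T(g)$ depend continuously on $f\in L_1$, uniformly in $g\ge g_-$. So there is an open $L_1$ ball $\mathcal U$ around $f_*$ in which every density satisfies (18)–(20) for $g\ge g_-$, with the same $e_*$ and $v_*$.

Take $f\in\mathcal U$ satisfying (D), and let $g\in[1/(2\nu),1/2]$. We show that $g$ is not a global minimizer of $M$. Put $\rho=\Psi-e_*$, with $\Psi$ now computed under $f$. By (4), $\Psi>\mathbb ET(1)-1$, so (18) gives $\rho>-R$.

If $\rho\le\rho_0$, then $|\Psi-\mathbb ET(1)|\le2\rho_0$, and
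$$M(1)<4\rho_0^2+v_*+R-\nu^A/R<v_*-R<M(g). \tag{21}$$
If $\rho>\rho_0$, then $g^{-N}\le H/2$, (18) and (19) give
$$\begin{aligned}M(g)-M(g_-)&\ge(\rho-H/2-R)^2-(\rho-H+R)^2-2RH^2\\&=(H/2-2R)(2\rho-3H/2)-2RH^2\\&\ge\rho-2RH^2>0 .\end{aligned}$$

*c) Crossing the interval.* Define
$$\Delta(f)=\min_{g\le1/(2\nu)}M(g)-\min_{g\ge1/2}M(g).$$
Both minima are attained, by (3). Moreover, $\Delta$ is continuous along sequences for which $f$ converges in $L_1$ and $\psi_r$ converges to its value at the limit. Indeed, $M$ then converges uniformly away from $g=0$, and $M(g)\ge(g^{-N}-\Psi)_+^2$ rules out small $g$.

For $f_*$ we have $\rho=\Psi/n\le2$, and (19) holds for all $g\le1/2$. So (21) gives $\Delta(f_*)>0$.

Convolve $f_*$ with a narrow normal density, and then replace the mixing distribution $f_*$ by a finitely supported weak approximation. By Scheffé's lemma and dominated convergence, this approximates both $f_*$ in $L_1$ and its value of $\psi_r$. We obtain a finite normal mixture $f_0\in\mathcal U$ with $\Delta(f_0)>0$.

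Next we use the familiar fact that a small perturbation in $L_1$ can make $|\psi_r|$ arbitrarily large (compare Donoho, 1988). Let $f_1=(1-\alpha)f_0+\alpha\phi_\sigma$, with $\alpha>0$ so small that $f_1\in\mathcal U$ for every $\sigma$. As $\sigma\to0$ we have $\Psi\to\infty$, so we can arrange that $\Psi>n(2\nu)^N$. By (3), $M$ is then strictly increasing on $[1/(2\nu),\infty)$. Thus $\Delta(f_1)<0$.

The segment from $f_0$ to $f_1$ consists of finite normal mixtures in $\mathcal U$, and $\Delta$ is continuous along it. Choose $f$ on this segment with $\Delta(f)=0$. By part b), both minima defining $\Delta(f)$ equal the global minimum of $M$. They are attained at points $g_1\le1/(2\nu)$ and $g_2\ge1/2$, so $g_2\ge\nu g_1$. □
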